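# On square integrable multipliers and Hölder continuous controls in state-constrained boundary control of the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Neumann boundary control of the heat equation in a smooth bounded domain of any dimension $N\ge2$. The cost is quadratic, the boundary values of the state obey two-sided pointwise constraints, and the control is not bounded a priori. For regular data and a strictly feasible initial state, we show that the Lagrange multiplier is unique and is a function. Before the final time, the multiplier is square integrable and the optimal control is Hölder continuous. Under a sign condition at the final time, both properties hold globally, and the multipliers of the Henig relaxed problems converge strongly in $L^2$. Without that condition, global square integrability may fail. A local version covers nonlinear boundary conditions, and control bounds in regions where they are inactive.

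**Keywords:** optimal control, state constraints, heat equation, regular Lagrange multipliers, Henig dilating cone, nonlocal obstacle problem

## 1. Introduction

Lagrange multipliers for pointwise state constraints are normally constructed as Borel measures. For parabolic boundary control this is done in Casas (1997) and Raymond (1997), and measures are still the setting of the recent work of Casas, Chrysafinos and Mateos (2026). Controls in $L^2$ do not produce continuous states, so that even the existence of a measure multiplier needs control bounds or additional arguments (see Schiela, 2009). Multipliers in $L^2$ are usually obtained by changing the constraint, as in Meyer, Rösch and Tröltzsch (2006), Neitzel and Tröltzsch (2009), or Tröltzsch and Yousept (2009). For distributed controls, Casas, Mateos and Vexler (2014) and Christof and Vexler (2021) improved the regularity of adjoint states and multipliers, but the latter remain measures.

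Kogut, Leugering and Schiel (2016) proposed that the multiplier belongs to $L^2$, in any dimension, when a Neumann control and a state constraint both act on the boundary. They relaxed an elliptic problem of this kind by Henig dilating cones and passed to the limit. Their Theorem 9, however, assumes that the relaxed multipliers are bounded in $L^2$, and they verify this only in a case where these multipliers vanish.

The main purpose of this paper is to establish such regularity for the heat equation in a smooth domain, from assumptions on the data alone. The second purpose is to prove Hölder continuity of the optimal control. This is a parabolic counterpart of the regularity theorem of Hager (1979) for first-order state constraints in ordinary differential equations. To our knowledge, neither result has been published for $N\ge2$.

Time dependence changes the nature of the problem. In the stationary case, the square of the Dirichlet-to-Neumann map of a smooth domain equals $-\Delta_\Gamma$ up to lower-order terms (see Girouard, Karpukhin, Levitin and Polterovich, 2022), so one meets a classical obstacle problem on the boundary $\Gamma$. For the heat equation one meets instead the operator
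$$|\partial_t-\Delta_\Gamma|=(-\partial_t^2+\Delta_\Gamma^2)^{1/2},$$
which has no maximum principle (Remark 3). We test the resulting obstacle problem with two other operators that do have one. The first gives square integrability. The second gives a Morrey estimate for the multiplier, through the positivity of a suitable kernel (Lemma 1).

Testing with a positivity preserving operator goes back to Brezis and Stampacchia (1968) and, for higher-order problems, to Frehse (1971). Bounding a potential on the support of the multiplier is an idea of Caffarelli and Friedman (1979), used in optimal control by Casas, Mateos and Vexler (2014).

## 2. Statement of the control problem and main results

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$, and let $\gamma\ge0$. We consider the problem
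$$I(u,y)=\frac\gamma2\|y-y_d\|_{L^2(Q)}^2+\frac12\|u-w_d\|^2_{L^2(\Sigma)}\to\inf,\qquad u\in L^2(\Sigma),\tag{1}$$
subject to
$$y_t-\Delta y=h\ \text{ in }Q,\qquad \partial_ny=u\ \text{ on }\Sigma,\qquad y(0)=y_{in},\tag{2}$$
$$\zeta_1\le y\le\zeta_2\quad\text{a.e. on }\Sigma.\tag{3}$$
We assume throughout:

**(H1)** (Regularity) $h$ is Hölder continuous on $\overline Q$, $y_d\in L^\infty(Q)$, $y_{in}\in C(\overline\Omega)$, $w_d$ is Lipschitz on $\overline\Sigma$, and $\zeta_1,\zeta_2\in C^2(\overline\Sigma)$.

**(H2)** (Strict initial feasibility) $\zeta_1<\zeta_2$ on $\overline\Sigma$, and $\zeta_1(0,\cdot)<y_{in}<\zeta_2(0,\cdot)$ on $\Gamma$.

**Definition 1.** Functions $Z_1,Z_2\in C^2(\overline Q)$ are *barriers* if $Z_i=\zeta_i$ on $\Sigma$ and
$$(\partial_t-\Delta)Z_1\le h\le(\partial_t-\Delta)Z_2\ \text{ in }Q,\qquad Z_1(0,\cdot)<y_{in}<Z_2(0,\cdot)\ \text{ on }\overline\Omega.$$

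Barriers always exist. Extend $\zeta_i$ to $\overline Q$, and subtract or add a large multiple of the solution of $-\Delta e=1$, $e|_\Gamma=0$. The following hypothesis is used only where it is mentioned.

**(H3)** (Terminal sign condition) Some pair of barriers satisfies $\partial_nZ_1\le w_d\le\partial_nZ_2$ on $\{T\}\times\Gamma$.

For example, (H3) holds if $h=0$, $w_d=0$, and $\zeta_1,\zeta_2$ are constants with $\zeta_1<y_{in}<\zeta_2$ on $\overline\Omega$.

We recall some standard facts (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968; Casas, 1997). Let $y_u$ be the weak solution of (2), and let $y^f$ be the solution for $u=0$. The map $u\mapsto y_u$ is continuous from $L^\infty(\Sigma)$ to $C(\overline Q)$. For $t>0$, the function $y^f$ is of class $C^{2+\theta,1+\theta/2}$ up to $\Gamma$, for some $\theta>0$. Given a bounded state $y$, let $p^f$ solve
$$-p^f_t-\Delta p^f=\gamma(y_d-y),\qquad\partial_np^f=0,\qquad p^f(T)=0.$$
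Then $p^f\in C^{1+\theta,(1+\theta)/2}(\overline Q)$ for all $\theta\in(0,1)$.

On $\Sigma$ we have $y_u=y^f+Su$. The operator $S$ is compact in $L^2(\Sigma)$ and has a nonnegative integrable kernel, so $S^*\mu\in L^1(\Sigma)$ for every finite measure $\mu$. Writing $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, the energy identity gives
$$(Su,u)>0\quad\text{for }u\ne0.\tag{4}$$

**Definition 2.** Let $(u,y)$ satisfy (2)–(3) with $u$ bounded. A finite measure $\mu=\mu_1-\mu_2$ on $\overline\Sigma$ is a *multiplier* for $(u,y)$ if
$$\mu_i\ge0,\qquad\operatorname{supp}\mu_i\subset\{y=\zeta_i\},\qquad i=1,2,\tag{5}$$
$$-p_t-\Delta p=\gamma(y_d-y),\qquad\partial_np=\mu,\qquad p(T)=0,\qquad u=w_d+p\ \text{ on }\Sigma.\tag{6}$$
The adjoint equation is understood by transposition, so that $p|_\Sigma=p^f+S^*\mu$.

**Theorem 1.** *There is $\vartheta=\vartheta(N)\in(0,1/2)$ with the following property. Under (H1)–(H2), problem (1)–(3) has a unique solution $(u^0,y^0)$. The control $u^0$ is bounded, and there is exactly one multiplier $\mu$. Moreover:*

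*(i) $\mu$ is a function, and $(T-t)^\alpha\mu\in L^2(\Sigma)$ for every $\alpha>0$. In particular, $\mu\in L^r(\Sigma)$ for all $1\le r<2$.*

*(ii) For every $T'<T$, the control $u^0$ is of class $H^{1,1/2}\cap C^{\vartheta,\vartheta/2}$ on $[0,T']\times\Gamma$.*

*(iii) If (H3) holds as well, then $\mu$ vanishes near $t=T$, $\mu\in L^2(\Sigma)$, and (ii) holds with $T'=T$.*

Here the first index refers to space and the second to time. Example 1 below shows that (H3) cannot simply be omitted from (iii).

**Remark 1.** By the comparison principle, (3) is equivalent to $Z_1\le y\le Z_2$ in $Q$. Hence Theorem 1 also covers constraints in the whole cylinder whose bounds are barriers, such as constant temperature bounds with $h=0$. By (i), the active set has positive surface measure whenever $\mu\ne0$.

The regularity is a local property of the optimality system, and in this form it extends to nonlinear boundary conditions.

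**Theorem 2.** *Assume (H1)–(H2), and let $b\in C^1(\mathbb R)$ and $u\in L^\infty(\Sigma)$. Let $y\in C(\overline Q)$ satisfy (3) and be a weak solution of (2) with the boundary condition $\partial_ny+b(y)=u$. Let $\mu$ satisfy (5), and let $p\in L^1(\Sigma)$ satisfy the adjoint equation*
$$p=p^f+S^*\big(\mu-b'(y)p\big)\quad\text{on }\Sigma.$$
*If $u=w_d+p$ a.e. in an open set $O\subset\Sigma$, then $\mu\in L^2_{loc}(O)$, and $u$ is locally of class $H^{1,1/2}\cap C^{\vartheta,\vartheta/2}$ in $O$.*

**Remark 2.** With control bounds, as in Casas (1997) and Raymond (1997), one has $u=\operatorname{Proj}_{[u_a,u_b]}(w_d+p)$. Theorem 2 then applies to every measure multiplier, on any open set where $u_a<u<u_b$ a.e. Some restriction of this kind is needed. If $\gamma=0$, $b=0$, $u=w_d=u_b$, and $y$ touches $\zeta_1$ at a point, then the Dirac mass at that point satisfies the system.

## 3. Henig relaxation of the problem

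We first derive the consequences of Theorem 1 for the relaxation of Kogut, Leugering and Schiel (2016). Nothing in this section is used later.

Let $\mathbb W=L^2(\Sigma)^2$, let $\Lambda$ be its positive cone, and put $\mathbf 1=(1,1)$ and $\delta=1/\|\mathbf 1\|$. Take the base $B=\{w\in\Lambda:(\mathbf 1,w)=1\}$. For $0<\varepsilon<\delta$, the Henig dilating cone
$$\Lambda_\varepsilon=\{s(w+\varepsilon e):\ s\ge0,\ w\in B,\ \|e\|\le1\}$$
is closed and convex, and its interior contains $\Lambda\setminus\{0\}$ (Zhuang, 1994; Kogut, Leugering and Schiel, 2016, Propositions 1 and 2). Set
$$J(u)=I(u,y_u),\qquad G(u)=(y_u-\zeta_1,\ \zeta_2-y_u),\qquad c_0=\int_\Sigma(\zeta_2-\zeta_1).$$
Then $(\mathbf 1,G(u))=c_0$ for all $u$.

Let $u_\varepsilon$ minimize $J$ subject to $G(u)\in\Lambda_\varepsilon$. Since $u^0$ is a Slater point for this problem, there is $m_\varepsilon=(m_{\varepsilon,1},m_{\varepsilon,2})$ in the dual cone of $\Lambda_\varepsilon$ such that
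$$J'(u_\varepsilon)=S^*(m_{\varepsilon,1}-m_{\varepsilon,2}),\qquad(m_\varepsilon,G(u_\varepsilon))=0.\tag{7}$$
The link between bounded relaxed multipliers and the existence of a multiplier is known in the theory of conical regularization (see Khan and Sama, 2013; Jadamba, Khan and Sama, 2017). We include the short argument.

**Theorem 3.** *Assume (H1)–(H2), and put $m=(\mu_1,\mu_2)$. If $\mu\in L^2(\Sigma)$, in particular under (H3), then*
$$\|m_\varepsilon\|\le\frac{\|m\|}{1-\varepsilon/\delta},\qquad m_\varepsilon\to m\ \text{ in }\mathbb W,\qquad\|u_\varepsilon-u^0\|=o(\sqrt\varepsilon)\quad\text{as }\varepsilon\to0.$$
*If $\mu\notin L^2(\Sigma)$, then $\|m_\varepsilon\|\to\infty$.*

**Proof.** Write $G(u_\varepsilon)=s(w+\varepsilon e)$ as in the definition of $\Lambda_\varepsilon$. Pairing with $\mathbf 1$ gives $s\le c_0/(1-\varepsilon/\delta)$.

Suppose that $m_\varepsilon$ is bounded along a sequence $\varepsilon\to0$. Since $J(u_\varepsilon)\le J(u^0)$, a subsequence of $(u_\varepsilon,m_\varepsilon)$ has a weak limit $(\bar u,\bar m)$ with $\bar m\in\Lambda$. By compactness of $S$, we have $G(u_\varepsilon)\to G(\bar u)$ strongly. Hence $G(\bar u)\in\Lambda$, and (7) passes to the limit. Convexity gives $\bar u=u^0$, and uniqueness in Theorem 1 gives $\bar m=m$. This proves the last assertion.

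Now let $m\in\mathbb W$. Membership in the dual cone implies $(m_\varepsilon,w')\ge\varepsilon\|m_\varepsilon\|$ for all $w'\in B$. Using the strong monotonicity of $J'$ and both complementarity conditions, we obtain
$$\begin{aligned}\|u_\varepsilon-u^0\|^2&\le\big(m_\varepsilon-m,\,G(u_\varepsilon)-G(u^0)\big)=-(m_\varepsilon,G(u^0))-(m,G(u_\varepsilon))\\&\le\varepsilon c_0\Big(\frac{\|m\|}{1-\varepsilon/\delta}-\|m_\varepsilon\|\Big).\end{aligned}$$
This proves the bound for $m_\varepsilon$. By the first part $m_\varepsilon\rightharpoonup m$, and the bound makes the convergence strong. The last bracket therefore tends to zero. □

## 4. An obstacle problem for the modulus of the heat operator

Let $X=\mathbb R\times\Gamma$ and $d=N+1$. In charts we write $z=(t,x)$ and use the distance $\rho(z)=(t^2+|x|^4)^{1/4}$. A ball $B_r$ has measure of order $r^d$.

We denote by $\mathcal H^s$ and $\mathcal C^s$ the parabolic Sobolev and Hölder–Zygmund spaces on $X$, in which a time derivative counts as two space derivatives. Thus $\mathcal H^1=H^{1,1/2}$, $L^\infty\subset\mathcal C^0$, and $\mathcal C^s=C^{s,s/2}$ for noninteger $s>0$. Elements of $\mathcal C^1$ are $\frac12$-Hölder continuous in $t$, and $\mathcal C^{s'}\subset\mathcal H^s_{loc}$ for $s'>s$. By the Littlewood–Paley definition of $\mathcal C^s$, a compactly supported measure $\nu\ge0$ satisfies
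$$\nu(B_r)\le Cr^{d+s}\ \text{ for all balls}\quad\Longrightarrow\quad\nu\in\mathcal C^s\qquad(-d<s<0).\tag{8}$$

Let $\Psi^k$ be the class of classical parabolic pseudodifferential operators of order $k$ on $X$, with estimates uniform in $t$. Their symbols expand into terms that are smooth for $(\tau,\xi)\ne0$ and homogeneous of degrees $k,k-1,\dots$ under $(\tau,\xi)\mapsto(r^2\tau,r\xi)$. Homogeneity always refers to these parabolic dilations. We use the following known facts; see Piriou (1970, 1971) and Yamazaki (1986), and for (P3) also Grubb (1996) and Grubb (2003, Section 2).

**(P1)** Compositions, adjoints and principal symbols obey the usual rules. An operator in $\Psi^k$ with zero principal symbol lies in $\Psi^{k-1}$. Operators in $\Psi^k$ map $\mathcal H^s$ to $\mathcal H^{s-k}$ and $\mathcal C^s$ to $\mathcal C^{s-k}$. They are pseudolocal, and local elliptic regularity holds in both scales.

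**(P2)** Kernels are smooth off the diagonal and decrease rapidly in $|t-t'|$. If $1-d<k<0$, the kernel in a chart is
$$\check a(z;z-z')+O\big(\rho(z-z')^{1-d-k}\big),$$
where $\check a(z;\cdot)$ is the inverse Fourier transform of the principal symbol. The function $\check a(z;\cdot)$ is homogeneous of degree $-d-k$.

**(P3)** The Neumann-to-Dirichlet operator $\mathcal S$ of $\partial_t+1-\Delta$ in $\mathbb R\times\Omega$ and the operator $\mathcal S_0=(\partial_t+1-\Delta_\Gamma)^{-1/2}$ belong to $\Psi^{-1}$. Both have the principal symbol $(i\tau+|\xi|_x^2)^{-1/2}$, where $|\cdot|_x$ is the norm induced by the metric of $\Gamma$.

Choose a smooth function $\Theta(t)$, bounded with all its derivatives, such that $\Theta(t)=t$ on $[0,T]$. Then $e^\Theta\mathcal Se^{-\Theta}\in\Psi^{-1}$ is causal and agrees on $\Sigma$ with $S$, when functions on $\Sigma$ are extended by zero. We denote this extension by $S$ as well.

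Using the Fourier transform in $t$ and the eigenvalues $\lambda\ge1$ of $1-\Delta_\Gamma$, we define two commuting operators:
$$A=(\tau^2+\lambda^2)^{1/2},\qquad L=|\tau|+\lambda.$$
Then $A\le L\le\sqrt2A$, and we norm $\mathcal H^s$ by $\|A^{s/2}\cdot\|$. The semigroup $e^{-sL}$ preserves positivity, being the product of the Poisson semigroup in $t$ and a heat semigroup on $\Gamma$. Since $A^{-1}=\mathcal S_0\mathcal S_0^*$, properties (P1) and (P3) give
$$A^{-1}\in\Psi^{-2},\qquad SS^*-A^{-1}\in\Psi^{-3}.\tag{9}$$
The principal symbol of $A^{-1}$ is $|i\tau+|\xi|^2_x|^{-1}$.

**Remark 3.** The flat symbol $(\tau^2+|\xi|^4)^{1/2}$ does not generate a positivity preserving semigroup. Otherwise it would have a Lévy–Khintchine representation. Setting $\tau=0$ would force all jumps onto the $t$-axis, and setting $\xi=0$ would exclude diffusion in $t$. The symbol would then equal $|\tau|+|\xi|^2$, which is false.

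For $F\in\mathcal H^1$, let $V$ be the $\mathcal H^1$-projection of $F$ onto the cone of nonnegative functions, and put $\nu[F]=A(V-F)$. The map $F\mapsto\nu[F]$ is continuous from $\mathcal H^1$ to $\mathcal H^{-1}$, and $\nu=\nu[F]$ is characterized by
$$V=A^{-1}\nu+F\ge0,\qquad\langle\nu,V\rangle=0,\qquad\langle\nu,\varphi\rangle\ge0\ \text{ for all }0\le\varphi\in\mathcal H^1.\tag{10}$$
We also need the weight $\omega(t)=\min\{1,|t-T|^\alpha\}$.

**Proposition 1.** *If $F\in\mathcal H^2$, then $\nu[F]\in L^2(X)$. For all sufficiently small $\alpha>0$, independently of $F$,*
$$\|\omega\,\nu[F]\|\le2\|\omega LF\|.\tag{11}$$

**Proof.** Let $L_s=(1-e^{-sL})/s$. By (10),
$$\langle\nu,L_sV\rangle=-s^{-1}\langle\nu,e^{-sL}V\rangle\le0.$$
Inserting $V=A^{-1}\nu+F$, we obtain
$$\|(L_sA^{-1})^{1/2}\nu\|^2\le-\langle\nu,L_sF\rangle\le\|(L_sA^{-1})^{1/2}\nu\|\,\|(LA)^{1/2}F\|.$$
As $s\downarrow0$, $L_s$ increases to $L\ge A$. Hence $\nu\in L^2$ and $V\in\mathcal H^2$.

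Now $\nu\ge0$ and $\nu V=0$ a.e., so $\nu L_sV\le0$ a.e. In the limit $\nu LV\le0$ a.e. With $E=LA^{-1}\ge1$, this reads
$$\nu\,E\nu\le-\nu\,LF\quad\text{a.e.}\tag{12}$$

We introduce the weight by the method of Stein (1957). Let $K$ be a bounded convolution operator on $L^2(\mathbb R)$ whose kernel is bounded by $1/|t|$, a principal value being allowed. Then
$$\|\omega Kg-K(\omega g)\|\le\delta_\alpha\|\omega g\|,\qquad\delta_\alpha=\int_{\mathbb R}\frac{\big||r|^{-\alpha}-1\big|}{|1-r|\,|r|^{1/2}}\,dr.\tag{13}$$
To see this, take $T=0$. The commutator acts on $\omega g$ through a kernel bounded by
$$\frac{|\omega(t)/\omega(t')-1|}{|t-t'|}\le\frac{\big||t/t'|^\alpha-1\big|}{|t-t'|}.$$
The substitution $t'=rt$ and Minkowski's inequality give (13). By dominated convergence, $\delta_\alpha\to0$ as $\alpha\to0$.

On the eigenspace of $\lambda$, the operator $E-1$ has the symbol
$$(|\tau|+\lambda)(\tau^2+\lambda^2)^{-1/2}-1.$$
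This function is square integrable and has total variation $4(\sqrt2-1)<2\pi$. Its kernel is therefore bounded by $1/|t|$. Summing over the eigenspaces, we find that (13) holds for $K=E$ on $L^2(X)$.

Multiplying (12) by $\omega^2$ and integrating, we get
$$(1-\delta_\alpha)\|\omega\nu\|^2\le(\omega\nu,\omega E\nu)\le\|\omega\nu\|\,\|\omega LF\|.$$
Thus (11) holds as soon as $\delta_\alpha\le1/2$. □

For Hölder continuity we need a second test operator. It must have order greater than one and satisfy a maximum principle, and its composition with $A^{-1}$ must have a positive kernel near the diagonal. On $\mathbb R\times\mathbb R^{N-1}$, put $\ell_\sigma=i\tau+\sigma|\xi|^2$.

**Lemma 1.** *There are $\vartheta\in(0,1/2)$ and $c_1,c_2>0$, depending only on $N$, such that for*
$$\kappa=\frac{1+\vartheta}2,\qquad\psi=\operatorname{Re}\ell_1^{\,\kappa}+c_1\operatorname{Re}\ell_{1/2}^{\,\kappa},$$
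*the inverse Fourier transform of $\psi/|\ell_1|$ is at least $c_2\,\rho^{1-\vartheta-d}$ away from the origin.*

**Proof.** Let $a$ be smooth away from the origin and homogeneous of degree $k\in(-d,0)$. Then $\check a$ is smooth away from the origin and homogeneous of degree $-d-k$. Its restriction to the sphere $\{\rho=1\}$ depends continuously on $k$ and on the restriction of $a$ to the sphere, in the $C^\infty$ topology. This follows by splitting $a$ into a compactly supported integrable part and a part whose high derivatives are integrable.

It therefore suffices to prove strict positivity on the sphere for $\vartheta=0$. Put $a_\sigma=\operatorname{Re}\ell_\sigma^{1/2}/|\ell_1|$.

Since $a_1=\operatorname{Re}\ell_1^{-1/2}$, we have
$$\check a_1(t,x)=\tfrac12(\pi|t|)^{-1/2}(4\pi|t|)^{-(N-1)/2}e^{-|x|^2/(4|t|)}.$$
This function is positive for $t\ne0$ and vanishes for $t=0$, $x\ne0$.

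Next, $\operatorname{Re}\ell_\sigma^{1/2}=\big((|\ell_\sigma|+\sigma|\xi|^2)/2\big)^{1/2}$ increases strictly with $\sigma$ when $\xi\neq0$. Moreover, $|\ell_1^{1/2}+\ell_{1/2}^{1/2}|\ge|\ell_1|^{1/2}$. Hence
$$0<a_1-a_{1/2}\le\tfrac12|\xi|^2|\ell_1|^{-3/2}\qquad(\xi\ne0).$$
The difference is thus integrable in $\tau$, and by scaling
$$\frac1{2\pi}\int_{\mathbb R}(a_1-a_{1/2})\,d\tau=c|\xi|,\qquad c>0.$$
So the value of $\check a_1-\check a_{1/2}$ at $t=0$ is the inverse Fourier transform of $c|\xi|$ on $\mathbb R^{N-1}$. For $x\ne0$ this is $-c'|x|^{-N}$ with $c'>0$. Consequently,
$$\check a_{1/2}(0,x)=c'|x|^{-N}>0.$$

It follows that $\check a_{1/2}$ is positive on a neighbourhood of $\{t=0\}$ in the sphere. Outside this neighbourhood, $\check a_1$ has a positive lower bound. Hence $\check a_1+c_1\check a_{1/2}>0$ on the whole sphere if $c_1>0$ is small. □

From now on, $\vartheta$ is the number given by Lemma 1.

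**Theorem 4.** *Let $\nu\in\mathcal H^{-1}\cap\mathcal C^{-1}$ be a nonnegative measure with compact support in $\{t\le T\}$, and let $f\in\mathcal H^2\cap\mathcal C^{3/2}$. Suppose that $v=A^{-1}\nu+f$ has compact support and satisfies*
$$v\ge0\ \text{ on }\{t\le T\},\qquad v=0\ \text{ on }\operatorname{supp}\nu.$$
*Then $\nu$ is a function, $|T-t|^\alpha\nu\in L^2(X)$ for every $\alpha>0$, and $\nu\in\mathcal C^{\vartheta-1}_{loc}(\{t<T\})$.*

**Proof.** *Step 1: the weighted estimate.* It suffices to treat small $\alpha$. By (P1), $v\in\mathcal H^1\cap\mathcal C^1$. Therefore $v\ge-C(t-T)_+^{1/2}$ on $X$.

Take a smooth compactly supported function $\chi_0(t)\ge0$ that equals one on $\operatorname{supp}v$, and define
$$\beta=C\chi_0\,(t-T)_+^{1/2},\qquad\beta_j=C\chi_0\min\{(t-T)_+^{1/2},\ j(t-T)_+\}.$$
We have $\beta_j\in\mathcal H^2$ and $|\beta_j'|\le C'|t-T|^{-1/2}$. Also, $\beta_j\to\beta$ in $W^{1,3/2}(\mathbb R)\subset H^{1/2}(\mathbb R)$, and hence in $\mathcal H^1$.

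The function $V=v+\beta$ is nonnegative, continuous and compactly supported, and it vanishes on $\operatorname{supp}\nu$. Regularization by $e^{-sL}$ shows that $\langle\nu,V\rangle=\int V\,d\nu=0$, and that $\langle\nu,\varphi\rangle\ge0$ for $0\le\varphi\in\mathcal H^1$. By (10), $\nu=\nu[f+\beta]$. Consequently, $\nu_j=\nu[f+\beta_j]$ converges to $\nu$ in $\mathcal H^{-1}$.

We have $L\beta_j=\beta_j+\mathsf H\beta_j'$, where $\mathsf H$ is the Hilbert transform. By (13),
$$\|\omega\mathsf H\beta_j'\|\le(1+\delta_\alpha)\|\omega\beta_j'\|.$$
The right-hand side is bounded in $j$, because $\alpha>0$. By Proposition 1, $\omega\nu_j$ is bounded in $L^2$. Since $1/\omega\in L^2_{loc}$, the limit $\nu$ is a function and $\omega\nu\in L^2$.

*Step 2: the second test operator.* Fix $z_*=(t_*,x_*)$ with $t_*<T$, and choose a chart in which the metric of $\Gamma$ is Euclidean at $x_*$. Let $\chi\ge0$ be a cut-off function that equals one near $z_*$ and is supported in the chart and in $\{t<T\}$. Then $\chi v\ge0$. By Step 1 and (P1), $\chi v\in\mathcal H^2$.

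Let $D$ be the Fourier multiplier on $\mathbb R\times\mathbb R^{N-1}$ with symbol
$$\operatorname{Re}(1+\ell_1)^\kappa+c_1\operatorname{Re}(1+\ell_{1/2})^\kappa.$$
It has order $1+\vartheta$ and principal symbol $\psi$. We claim that
$$D(\chi v)\le0\quad\text{a.e. on }\{\chi v=0\}.\tag{14}$$
Indeed, for $\ell=\ell_\sigma$ or $\ell=\overline{\ell_\sigma}$,
$$(1+\ell)^\kappa=c_\kappa\int_0^\infty\big(1-e^{-s(1+\ell)}\big)\frac{ds}{s^{1+\kappa}},\qquad c_\kappa>0.$$
The operator with symbol $e^{-s(1+\ell)}$ is a positive multiple of a time shift followed by a Gaussian convolution, so it preserves positivity. Hence (14) holds when the integrals are restricted to $s>s_0$. The truncated symbols are bounded by $C|1+\ell|^\kappa$ and converge pointwise as $s_0\to0$. We may therefore pass to the limit in $L^2$, which proves (14).

*Step 3: the Morrey estimate.* Put $R=\chi D\chi A^{-1}\in\Psi^{\vartheta-1}$. Then
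$$R\nu=\chi D(\chi v)-\chi D(\chi f).$$
The last term is bounded, since $f\in\mathcal C^{3/2}$ and $1+\vartheta<3/2$. By (14),
$$R\nu\le C\quad\text{a.e. on }\{\nu>0\}.\tag{15}$$

Near $z_*$, the principal symbol of $R$ is $\psi/|i\tau+|\xi|_x^2|$, which equals $\psi/|\ell_1|$ at $x=x_*$. By Lemma 1 and the continuous dependence noted in its proof, the inverse Fourier transform of this symbol is at least $\frac12c_2\rho^{1-\vartheta-d}$ for $x$ close to $x_*$. The remainder in (P2) is smaller by one power of $\rho$. Thus there is a neighbourhood $\mathcal O$ of $z_*$ on which the kernel satisfies
$$R(z,z')\ge c\,\rho(z-z')^{1-\vartheta-d},\qquad z,z'\in\mathcal O.$$

Let $\mathcal O'\Subset\mathcal O$ be a smaller neighbourhood. For $z\in\mathcal O'$, the part of $\nu$ outside $\mathcal O$ makes a bounded contribution to $R\nu(z)$. Hence (15) gives
$$\int_{\mathcal O}\frac{\nu(z')\,dz'}{\rho(z-z')^{d-1+\vartheta}}\le C\quad\text{for a.e. }z\in\mathcal O'\text{ with }\nu(z)>0.$$
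Since $\nu$ is a function, every ball $B_r\subset\mathcal O'$ of positive $\nu$-mass contains such a point $z$. Therefore $\nu(B_r)\le C(2r)^{d-1+\vartheta}$, and (8) completes the proof. □

The next statement transfers this result to the operator $SS^*$ and to two-sided constraints.

**Corollary 1.** *Let $O\subset X$ be open, let $g\in C(O)$, and let $\zeta_1<\zeta_2$ belong to $C^2(O)$. Let $\mu=\mu_1-\mu_2$, where $\mu_i\ge0$ are finite measures with compact support in $\{t\le T\}$. Assume that*
$$\zeta_1\le g\le\zeta_2\ \text{ on }O\cap\{t\le T\},\qquad g=\zeta_i\ \text{ on }O\cap\operatorname{supp}\mu_i,$$
$$S^*\mu\in L^\infty_{loc}(O),\qquad g-SS^*\mu\in(\mathcal H^2\cap\mathcal C^{3/2})_{loc}(O).$$
*Then $\mu$ is a function in $O$, $|T-t|^\alpha\mu\in L^2_{loc}(O)$ for all $\alpha>0$, and $S^*\mu\in(\mathcal H^1\cap\mathcal C^\vartheta)_{loc}(O\cap\{t<T\})$.*

**Proof.** Since $S^*$ is elliptic, $\mu\in(\mathcal H^{-1}\cap\mathcal C^{-1})_{loc}(O)$. At each point of $O$ we have $g<\zeta_2$ or $g>\zeta_1$, and by symmetry we consider the first case.

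Take a cut-off function $\chi\ge0$, equal to one near the point and supported in $O\cap\{g<\zeta_2\}$. Put $\nu=\chi\mu=\chi\mu_1$ and $v=\chi(g-\zeta_1)$. Then $v=A^{-1}\nu+f$, where
$$f=\chi(g-\zeta_1-SS^*\mu)+(\chi SS^*-A^{-1}\chi)\mu.$$
The first term belongs to $\mathcal H^2\cap\mathcal C^{3/2}$ by assumption.

The operator in the second term lies in $\Psi^{-3}$ by (9). Let $\tilde\chi\in C_c^\infty(O)$ equal one near $\operatorname{supp}\chi$. The operator maps $\tilde\chi\mu$ into $\mathcal H^2\cap\mathcal C^2$. It maps $(1-\tilde\chi)\mu$ to $\chi SS^*(1-\tilde\chi)\mu\in C_c^\infty$.

Thus Theorem 4 applies. The assertion about $S^*\mu$ follows from (P1). □

## 5. Optimality conditions for the state-constrained boundary control problem

We first construct a measure multiplier. The argument combines the Lavrentiev regularization of Meyer, Rösch and Tröltzsch (2006) with a maximum principle, in the spirit of Casas, Mateos and Vexler (2014).

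**Lemma 2.** *Under (H1)–(H2), problem (1)–(3) has a unique solution $(u^0,y^0)$, the control $u^0$ is bounded, and a multiplier $\mu$ exists. Under (H3), $S^*\mu=0$ near $t=T$.*

**Proof.** Let $U$ be the closed convex set of feasible controls, and fix barriers $Z_1,Z_2$. For $\eta>0$ put
$$r_i=\zeta_i+\eta\,\partial_nZ_i,\qquad U_\eta=\{u\in L^2(\Sigma):\ r_1\le y_u+\eta u\le r_2\ \text{ on }\Sigma\}.$$
We take $\eta$ so small that $r_1<r_2$ on $\overline\Sigma$. By (4), $\eta+S$ is invertible and $\|(\eta+S)^{-1}\|\le1/\eta$. The comparison principle for the Robin problem gives $Z_1\le y_u\le Z_2$ for $u\in U_\eta$. Hence $U_\eta\subset U$.

*Step 1: a Slater point.* Fix one such $\eta$, and define $\hat u$ by $y_{\hat u}+\eta\hat u=(r_1+r_2)/2$. For small $c>0$, the same comparison gives
$$Z_1+c\le y_{\hat u}\le Z_2-c.\tag{16}$$
In particular, $\hat u$ is bounded and $U\ne\emptyset$. So there is a unique optimal pair, and $Z_1\le y^0\le Z_2$ in $Q$.

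Let $q=w_d+p^f|_\Sigma$, where $p^f$ corresponds to $y^0$. This function is continuous on $\overline\Sigma$, and $q(T)=w_d(T)$. The optimality condition $(u^0-q,u-u^0)\ge0$ for $u\in U$ says that $u^0$ is the projection of $q$ onto $U$.

*Step 2: approximation.* On $\Sigma$, write $y^0=(1-\theta)\zeta_1+\theta\zeta_2$ with $0\le\theta\le1$, and put $k=(1-\theta)\partial_nZ_1+\theta\,\partial_nZ_2$. The control
$$\tilde u_\eta=u^0+\eta(\eta+S)^{-1}(k-u^0)$$
satisfies $y_{\tilde u_\eta}+\eta\tilde u_\eta=y^0+\eta k$. It therefore belongs to $U_\eta$.

The contractions $\eta(\eta+S)^{-1}$ tend to zero on the range of $S$, which is dense by (4). Hence $\tilde u_\eta\to u^0$. If $u^\eta$ denotes the projection of $q$ onto $U_\eta\subset U$, then
$$\|u^\eta-u^0\|^2\le\|u^\eta-q\|^2-\|u^0-q\|^2\le\|\tilde u_\eta-q\|^2-\|u^0-q\|^2\to0.$$

*Step 3: a uniform bound.* Put $\mu^\eta=(\eta+S^*)^{-1}(u^\eta-q)$. In the variable $y_u+\eta u$, the set $U_\eta$ is a box. Hence $y_{u^\eta}+\eta u^\eta$ equals $r_1$ where $\mu^\eta>0$ and $r_2$ where $\mu^\eta<0$. Since $\zeta_1\le y_{u^\eta}\le\zeta_2$, it follows that
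$$u^\eta\le\partial_nZ_1\ \text{ on }\{\mu^\eta>0\},\qquad u^\eta\ge\partial_nZ_2\ \text{ on }\{\mu^\eta<0\}.$$

Fix $t_0\in[0,T)$ and set
$$M=\max_{[t_0,T]\times\Gamma}\max\{\partial_nZ_1-q,\ q-\partial_nZ_2,\ 0\}.$$
Let $\pi$ solve $-\pi_t-\Delta\pi=0$, $\partial_n\pi=\mu^\eta$, $\pi(T)=0$. Then $\pi+\eta\mu^\eta=u^\eta-q$ on $\Sigma$. For $t>t_0$ we obtain
$$\pi\le u^\eta-q\le M\ \text{ on }\{\mu^\eta>0\},\qquad\pi\ge u^\eta-q\ge-M\ \text{ on }\{\mu^\eta<0\}.$$
In particular, $\mu^\eta(\pi-M)_+\le0$ there. Testing the equation with $(\pi-M)_+$ gives $\pi\le M$ for $t>t_0$. Likewise $\pi\ge-M$.

Distinguishing the three possible signs of $\mu^\eta$, we conclude that $|u^\eta-q|\le M$ for $t>t_0$. In the limit,
$$|u^0-q|\le M\quad\text{a.e. on }(t_0,T)\times\Gamma.\tag{17}$$

*Step 4: conclusion.* With $t_0=0$, (17) shows that $u^0$ is bounded. Thus $u^0$ minimizes $\|u-q\|^2$ over $L^\infty(\Sigma)$ subject to (3), now regarded as a constraint in $C(\overline\Sigma)$. By (16), the Slater condition holds. The convex Kuhn–Tucker theorem yields a measure satisfying (5) and $u^0-q=S^*\mu$, which is (6).

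Finally, assume (H3). Let $(\lambda_1,\varphi_1)$ be the first Dirichlet eigenpair of $-\Delta$, with $\varphi_1>0$. For small $c>0$, the functions
$$Z_1+ce^{-\lambda_1t}\varphi_1,\qquad Z_2-ce^{-\lambda_1t}\varphi_1$$
are again barriers. By Hopf's lemma, they satisfy the inequalities in (H3) strictly. With these barriers, $M=0$ for $t_0$ close to $T$, and (17) gives $S^*\mu=0$ there. □

**Proof of Theorem 1.** We begin with an observation. If $\mu'$ is a finite measure on $\overline\Sigma$ and $0\le t_0<T$, then
$$S^*\mu'=0\ \text{ a.e. on }(t_0,T)\times\Gamma\quad\Longrightarrow\quad\mu'=0\ \text{ on }\{t>t_0\}.\tag{18}$$
Indeed, $S^*\mu'$ is an integrable function on $X$ and vanishes for $t>T$ by causality. So it vanishes for $t>t_0$, and $\mu'$ is smooth there by ellipticity. For $t_1>t_0$, the function $\mu''=1_{\{t>t_1\}}\mu'$ satisfies
$$(S^*\mu'',\mu'')=(S^*\mu',\mu'')=0.$$
Hence $\mu''=0$ by (4), which proves (18).

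By (H2) and the continuity of $y^0$, every multiplier vanishes near $t=0$. Thus (18) gives uniqueness. Together with Lemma 2, it also shows that $\mu$ vanishes near $t=T$ under (H3).

We now verify the assumptions of Corollary 1 on $O=(0,T_1)\times\Gamma$, with $T_1$ slightly larger than $T$. Extend $h$, and with it $y^f$, as well as $\zeta_1<\zeta_2$, up to the time $T_1$ with the same regularity. By reflection in time and a cut-off, extend $q$ to a compactly supported function in $\mathcal H^1\cap\mathcal C^{1/2}$.

The function $S^*\mu$ equals $u^0-q$ on $\Sigma$ and zero for $t>T$. It is smooth and rapidly decreasing for $t\le0$. In particular, it is bounded. Put
$$\tilde u=q+S^*\mu,\qquad g=y^f+S(1_{\{t>0\}}\tilde u).$$
Then $g$ is continuous in $O$, and $g=y^0$ for $t\le T$ by causality. Moreover,
$$g-SS^*\mu=y^f+Sq-S(1_{\{t<0\}}\tilde u).$$
The first two terms lie in $(\mathcal H^2\cap\mathcal C^{3/2})_{loc}(O)$, and the third is smooth in $O$.

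Hence Corollary 1 applies. Since $\mu$ has compact support in $O$, we obtain the weighted estimate in (i). The $L^r$ statement follows by Hölder's inequality.

Assertion (ii) follows from $u^0=q+S^*\mu$ and the regularity of $S^*\mu$, which is smooth near $t=0$. Under (H3), $\mu$ vanishes near $t=T$ and $S^*\mu$ is smooth there too. This gives (iii). □

**Proof of Theorem 2.** The function $p=u-w_d$ is bounded in $O$, so $b'(y)p\in L^1(\Sigma)\cap L^\infty(O)$. By (P1),
$$S^*(b'(y)p)\in(\mathcal H^1\cap\mathcal C^1)_{loc}(O).$$
The adjoint equation then shows that $S^*\mu$ is locally bounded in $O$.

On $\Sigma$ we have $y=y^f+S(u-b(y))$, with $u-b(y)$ bounded. Therefore $y$, and hence $b(y)$, lies in $(\mathcal H^1\cap\mathcal C^{1/2})_{loc}(\Sigma)$. In $O$,
$$u-b(y)-S^*\mu=w_d+p^f-b(y)-S^*(b'(y)p)\in(\mathcal H^1\cap\mathcal C^{1/2})_{loc}(O).$$
Applying $S$ and using pseudolocality, we get $y-SS^*\mu\in(\mathcal H^2\cap\mathcal C^{3/2})_{loc}(O)$.

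Corollary 1 with $g=y$ gives the regularity of $\mu$ and of $S^*\mu$. That of $u$ follows from the last display. □

It remains to show that the restriction at the final time is real.

**Example 1.** Choose a smooth function $Y(t)$ with $0\le Y\le1$, $Y(0)=1$ and $Y=0$ on $[T/2,T]$. Take
$$h=Y',\qquad y_{in}=1,\qquad\zeta_1=0,\qquad\zeta_2=2,\qquad\gamma=0.$$
The state for $u=0$ is then $Y$.

Let $\pi$ solve $-\pi_t-\Delta\pi=0$ with $\pi=1$ on $\Sigma$ and $\pi(T)=0$. Its flux $\partial_n\pi$ is nonnegative and smooth for $t<T$. It is integrable, since $\int_\Sigma\partial_n\pi=\int_\Omega\pi(0)$, and it satisfies $S^*\partial_n\pi=1$ on $\Sigma$.

Let $\chi(t)\ge0$ be smooth, vanish for $t\le T/2$, and equal one near $T$. Put $\mu=\chi\,\partial_n\pi$. Then
$$S^*\mu=1-S^*\big((1-\chi)\partial_n\pi\big)$$
is smooth on $\overline\Sigma$ and equals one near $t=T$. With $w_d=-S^*\mu$, all the data are smooth and (H1)–(H2) hold. For every feasible $u$,
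$$(-w_d,u)=\int_\Sigma\mu\,Su\ge0,$$
because $Su=y_u\ge0$ on the support of $\mu$. So $u^0=0$ is optimal, and $\mu$ is its multiplier.

Let $\Sigma_s=(T-s,T)\times\Gamma$. By (P2) and Schur's test, $S^*$ has norm at most $C\sqrt s$ on $L^2(\Sigma_s)$. For small $s$, therefore,
$$\sqrt{s|\Gamma|}=\|S^*\mu\|_{L^2(\Sigma_s)}\le C\sqrt s\,\|\mu\|_{L^2(\Sigma_s)}.$$
Thus $\|\mu\|_{L^2(\Sigma_s)}$ does not tend to zero as $s\to0$, and $\mu\notin L^2(\Sigma)$. In particular, the range $r<2$ in Theorem 1(i) is sharp.

**Remark 4.** The exponent $\vartheta$ comes from a continuity argument, and we do not claim that it is optimal. We do not know whether $\mu$ is locally bounded for $t<T$. The smoothness of $\Gamma$ is used through (P1)–(P3), and our results make no assertion about Lipschitz domains.
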